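# From Generators Back to Templates: When $\mathcal{EL}$ GBoxes Need Bodies and Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Generators extend ontology templates in two ways: they have a body that is matched against the ontology, and they are applied recursively. We ask whether these features can be eliminated using auxiliary symbols. We consider negation-free $\mathcal{EL}$ generators built from concept inclusions with concept variables, and input ontologies over a fixed finite set of roles.

Whether variables range over concept names or over all concepts, a finite set of generators (a GBox) can be replaced by a single template exactly when it implies a *stretched* form of each of its generators. Over all concepts, every GBox can be replaced by one that is expanded for only two steps. This holds even for recursively enumerable sets of generators over a finite signature, and one step is not always enough. Over concept names, there is a generator for which no fixed number of steps is enough.

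## 1 Introduction

A recurring pattern in an ontology can be recorded as a *template*, that is, a set of axioms with variables [2]. A template may be instantiated by hand, or read as a schema that stands for all its instances [3]. Forssell, Kindermann, Lupp, Sattler and Thorstensen [1] propose a richer mechanism. A *generator* $B\to H$ adds an instance of the template $H$ whenever the ontology entails the corresponding instance of $B$. A *GBox* of generators is applied until a fixpoint is reached.

In this paper, we ask what bodies and recursion add to the expressive power of templates. Ontology engineers routinely introduce auxiliary vocabulary, so we allow it too. A body can then sometimes be dispensed with.

**Example 1.1.** Consider the generator
$$\{X\sqsubseteq \mathsf{Animal}\}\to\{X\sqsubseteq\exists \mathsf{hasParent}.X\}.$$
Let $p$ be a fresh role, and let $[C,D]$ be a concept that encodes a pair using further fresh roles. Consider the template
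$$\{\,X\sqsubseteq\exists p.[X,X],\quad \exists p.[X,\mathsf{Animal}]\sqsubseteq\exists \mathsf{hasParent}.X\,\}.$$
All its instances can be added without looking at the ontology. If the ontology entails $C\sqsubseteq\mathsf{Animal}$, the two instances for $C$ combine to give $C\sqsubseteq\exists\mathsf{hasParent}.C$. We shall see that, over the original vocabulary, the template has exactly the effect of the generator.

In $\mathcal{ALC}$, a familiar argument removes all bodies (Remark 3.2). We therefore work in $\mathcal{EL}$, with concept inclusions, concept variables and no negation. Input ontologies use a fixed finite set of roles but arbitrarily many concept names. Our results are as follows.

1. Whether variables range over concept names or over all concepts, a GBox can be replaced by a template if and only if it implies a stretching of each of its generators (Theorem 4.3). Acyclic bodies guarantee this. Over all concepts, the condition is recursively enumerable and undecidable.
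2. Over all concepts, the instances of one template, followed by one step of a fixed generator, can replace any recursively enumerable set of generators over a finite signature (Theorem 4.9).
3. Over all concepts, templates, one-step expansions and two-step expansions have strictly increasing expressive power (Corollary 4.12).
4. Over concept names, some generator cannot be replaced by any GBox expanded for a fixed number of steps (Theorem 4.13).

### 1.1 Examples

The next two generators are simplified versions of examples in [1].

**Example 1.2 (Recursive, but replaceable).** Diseases spread between species that share a habitat:
$$\{X\sqsubseteq\exists\mathsf{suffersFrom}.Z,\ X\sqsubseteq\exists\mathsf{livesIn}.W,\ Y\sqsubseteq\exists\mathsf{livesIn}.W\}\to\{Y\sqsubseteq\exists\mathsf{suffersFrom}.Z\}.$$
Each firing can enable another. Nevertheless, a template has the same effect (Corollary 4.4).

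**Example 1.3 (Simple, but not replaceable).** A species supplies the hunters of its social group:
$$\{X\sqsubseteq\exists\mathsf{socialisesIn}.Y,\ Y\sqsubseteq\exists\mathsf{hasMember}.X\}\to\{Y\sqsubseteq\exists\mathsf{hasHunter}.X\}.$$
The role in the head does not occur in the body. Yet no template has the same effect, whatever auxiliary symbols it uses (Example 4.5). The obstacle is the cycle between $X$ and $Y$.

## 2 Preliminaries

*Concepts* are built from $\top$, concept names and concept variables using $\sqcap$ and $\exists r$. The sets of concept names and role names are countably infinite. An *axiom* is an inclusion $C\sqsubseteq D$, and $C\equiv D$ abbreviates two axioms. An expression is *ground* if it has no variables. A *template* is a finite set of axioms, a *theory* is a set of ground axioms, and an *ontology* is a finite theory.

Variables range over a *language* $\mathcal L$. Throughout, this is either the set $\mathcal L_{\rm nm}$ of all concept names or the set $\mathcal L_{\rm all}$ of all ground concepts. We write $T_{\mathcal L}$ for the union of all instances $T\sigma$ of a template $T$ under $\mathcal L$-substitutions $\sigma$.

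A *generator* is an expression $B\to H$, where $B$ and $H$ are templates. A *GBox* is a finite set of generators. We allow variables that occur only in $H$; adding $X\sqsubseteq\top$ to $B$ restores the format of [1]. A theory *satisfies* $B\to H$ over $\mathcal L$ if, for each $\mathcal L$-substitution $\sigma$, it entails $H\sigma$ whenever it entails $B\sigma$.

For a set $G$ of generators, put $\mathsf{Exp}^0(G,\mathcal O,\mathcal L)=\mathcal O$ and, omitting the arguments,
$$\mathsf{Exp}^{k+1}=\mathsf{Exp}^k\cup\bigcup\{H\sigma\mid B\to H\in G,\ \sigma\text{ an $\mathcal L$-substitution},\ \mathsf{Exp}^k\models B\sigma\}.$$
Let $\mathsf{Exp}=\mathsf{Exp}^\omega=\bigcup_k\mathsf{Exp}^k$. By compactness, this theory satisfies $G$. It is entailed by every theory that entails $\mathcal O$ and satisfies $G$. Hence it is the *expansion* in the sense of [1].

**Algebras.** An *algebra* is a meet-semilattice with top, equipped with an element for each concept name and a monotone unary operation for each role. Concepts are evaluated as terms, and $\sqsubseteq$ is read as $\le$. Every interpretation has a powerset algebra, and every algebra embeds into one of these ([6, Theorem 3]; see also [7]). This gives the following fact.

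**Lemma 2.1.** *A theory $\mathcal T$ entails a ground axiom $\alpha$ if and only if every algebra satisfying $\mathcal T$ satisfies $\alpha$.*

A *$\mathcal T$-chain* is a sequence $C_0,\dots,C_n$ of ground concepts in which each link is of one of two kinds. Either $C_i\sqsubseteq C_{i+1}$ is valid, or $C_{i+1}$ arises from $C_i$ by replacing one occurrence of $E$ by $F$, where $E\sqsubseteq F\in\mathcal T$.

**Lemma 2.2.** *$\mathcal T\models C\sqsubseteq D$ if and only if there is a $\mathcal T$-chain from $C$ to $D$.*

*Proof.* Chains are sound because the constructors are monotone. Conversely, the existence of a chain is a preorder that contains $\mathcal T$ and all valid inclusions, and the constructors preserve it. Its quotient is thus an algebra satisfying $\mathcal T$, and Lemma 2.1 applies. ∎

An algebra $S$ *validates* a generator *on* $V\subseteq S$ if every assignment into $V$ that makes the body true also makes the head true. We omit $V$ when $V=S$. Validating a template $T$ means validating $\emptyset\to T$. Induction on the number of steps, using Lemma 2.1, yields the next lemma.

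**Lemma 2.3.** *If $S$ satisfies $\mathcal O$ and validates $G$ on a set containing the values of all concepts in $\mathcal L$, then $S$ satisfies $\mathsf{Exp}(G,\mathcal O,\mathcal L)$.*

The *Lindenbaum algebra* of $\mathcal T$ consists of the ground concepts modulo equivalence under $\mathcal T$. It satisfies exactly the consequences of $\mathcal T$, and it validates every generator that $\mathcal T$ satisfies over $\mathcal L_{\rm all}$.

**Streams.** We reserve four roles $\mathsf{hd},\mathsf{tl},\mathsf{fst},\mathsf{sft}$, and often write $r(C)$ or $rC$ for $\exists r.C$. A *stream algebra* is an algebra $S$ whose semilattice is identified with $S^{\mathbb N}$ by an isomorphism $x\mapsto(x_0,x_1,\dots)$, and in which
$$\mathsf{hd}\,x=x_0,\quad \mathsf{tl}\,x=(x_1,x_2,\dots),\quad \mathsf{fst}\,x=(x,\top,\top,\dots),\quad \mathsf{sft}\,x=(\top,x_0,x_1,\dots).$$
Put $C{:}D=\mathsf{fst}\,C\sqcap\mathsf{sft}\,D$, associating to the right, and $[C_1,\dots,C_m]=C_1{:}\cdots{:}C_m{:}\top$. In a stream algebra, $x{:}y=(x,y_0,y_1,\dots)$. Hence tuples of equal length are ordered componentwise.

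For any algebra $S$, the direct power $S^{\mathbb N}$ is isomorphic, as a semilattice, to its own countable power. Reinterpreting the four reserved roles turns it into a stream algebra $S^+$. For expressions without those roles, $S^+$ satisfies the same ground axioms as $S$ and validates every generator that $S$ validates. If $S$ is a complete lattice, so is $S^+$.

## 3 Simulations and Stretchings

In this section we define what it means to replace a GBox, and introduce the operation that governs replacement by templates. Fix a finite set $\mathsf R$ of unreserved roles that includes all roles of the generators to be replaced.

**Definition 3.1 (Simulation).** Let $G$ be a set of generators, $G'$ a GBox, and $k\le\omega$. A ground axiom is *visible* if its roles belong to $\mathsf R$ and it contains no concept name that occurs in $G'$ but not in $G$. We say that $G'$ *simulates $G$ in $k$ steps over $\mathcal L$* if
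$$\mathsf{Exp}(G,\mathcal O,\mathcal L)\models\alpha\iff \mathsf{Exp}^k(G',\mathcal O,\mathcal L)\models\alpha$$
for every ontology $\mathcal O$ of visible axioms and every visible $\alpha$. A template $T$ *simulates* $G$ if $\{\emptyset\to T\}$ does so in one step. The right-hand side then reads $\mathcal O\cup T_{\mathcal L}\models\alpha$.

Note that $\mathcal L_{\rm all}$ includes concepts with auxiliary symbols.

**Remark 3.2.** In $\mathcal{ALC}$, with variables ranging over names or over all $\mathcal{ALC}$ concepts, every GBox is simulated by a template. Let $\widehat B$ be the conjunction of all $\neg C\sqcup D$ with $C\sqsubseteq D\in B$. Replace $B\to H$ by $\forall u.\widehat B\sqsubseteq\widehat H$, where $u$ is fresh. Any theory containing the instances of this axiom satisfies the generator.

Conversely, a consistent expansion has a model that satisfies only its consequences, namely a disjoint union of countermodels. Make $u$ the universal relation there. Every concept is then coextensive with a $u$-free one, so all the new instances hold. This is the usual internalisation by a universal modality [17].

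**Definition 3.3 (Implication).** $G$ *implies* a generator $g$ over $\mathcal L$ if every theory that satisfies $G$ over $\mathcal L$ also satisfies $g$ over $\mathcal L$.

We write ${}^\circ$ for the substitution that *freezes* variables into distinct fresh concept names. The next lemma is the freezing test of [1], in the form we need.

**Lemma 3.4.** *$G$ implies $B\to H$ over $\mathcal L$ if and only if $\mathsf{Exp}(G,B^\circ,\mathcal L)\models H^\circ$. In that case, every algebra validating $G$ validates $B\to H$.*

*Proof.* The only-if direction holds because the expansion satisfies $G$. Conversely, let $\mathcal T$ satisfy $G$ and entail $B\sigma$. Replacing each name $X^\circ$ by $X\sigma$ preserves entailment, fixes $G$, and maps $\mathcal L$ into itself. By induction on $k$, the theory $\mathcal T$ entails the image of $\mathsf{Exp}^k(G,B^\circ,\mathcal L)$. So it entails $H\sigma$.

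For the last claim, interpret the frozen names by a given assignment and apply Lemma 2.3. ∎

Give each variable $X$ copies $X^0,X^1,\dots$. Let $C^i$ be $C$ with each variable replaced by its $i$-th copy.

**Definition 3.5 (Stretching).** Let $g=B\to H$ and $n\ge1$. The *$n$-th stretching* $g^{[n]}=B^{[n]}\to H^{[n]}$ is given by
$$B^{[n]}=\{X^i\sqsubseteq X^{i+1}\mid X\text{ occurs in }g,\ 0\le i<n\}\cup\{a^i\sqsubseteq b^{i+1}\mid a\sqsubseteq b\in B,\ 0\le i<n\},$$
$$H^{[n]}=\{c^0\sqsubseteq d^{\,n}\mid c\sqsubseteq d\in H\}.$$

Identifying all copies of each variable shows that $g^{[n]}$ implies $g$. The converse can fail for every $n$.

**Example 3.6.** Let $g_0=\{X\sqsubseteq\exists r.X\}\to\{X\sqsubseteq A\}$. Let $\Pi_n$ be the powerset algebra of the interpretation with domain $\{0,\dots,n\}$ in which $r$ is $<$ and all other symbols are empty. Only $X=\emptyset$ satisfies the body of $g_0$, so $\Pi_n$ validates $g_0$. The assignment $X^i=\{0,\dots,i\}$ satisfies $X^i\sqsubseteq X^{i+1}$ and $X^i\sqsubseteq\exists r.X^{i+1}$ for $i<n$, but not $X^0\sqsubseteq A$. Hence $g_0$ implies none of its stretchings.

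## 4 Results

We first characterise the GBoxes that templates can simulate. We then determine how many steps are needed in the worst case, first over $\mathcal L_{\rm all}$ and then over $\mathcal L_{\rm nm}$.

### 4.1 Eliminating bodies

Axioms that are added without consulting the ontology cannot stop a concept name from being weakened part-way through a chain. The following lemma exploits this.

**Lemma 4.1.** *Let $G'$ simulate $G$ in one step over $\mathcal L$, and let $g=B\to H$ use only concept and role names of $G$. If $B^\circ\cup\mathsf{Exp}^1(G',\emptyset,\mathcal L)\models H^\circ$, then $G$ implies $g^{[n]}$ over $\mathcal L$ for some $n$.*

*Proof.* Put $\mathcal T=\mathsf{Exp}^1(G',\emptyset,\mathcal L)$. For each axiom of $H^\circ$, choose a $(B^\circ\cup\mathcal T)$-chain. By repeating concepts, give all these chains the same length $n\ge1$.

Let $\tau_i$ rename each $X^\circ$ to $(X^i)^\circ$. The frozen names do not occur in $G'$, so $\mathcal T$ is closed under $\tau_i$. Put $\mathcal T'=(B^{[n]})^\circ\cup\mathcal T$. By monotonicity, $\mathcal T'\models C\tau_i\sqsubseteq C\tau_{i+1}$ for every ground $C$ and every $i<n$.

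Let $C_0,\dots,C_n$ be one of the chains. We claim that $\mathcal T'\models C_i\tau_i\sqsubseteq C_{i+1}\tau_{i+1}$.

- If the link is valid or uses $\mathcal T$, then $\mathcal T'$ entails $C_i\tau_i\sqsubseteq C_{i+1}\tau_i\sqsubseteq C_{i+1}\tau_{i+1}$.
- If the link replaces $a^\circ$ by $b^\circ$ with $a\sqsubseteq b\in B$, use $(a^i\sqsubseteq b^{i+1})^\circ$ at that position. Use the axioms $(X^i\sqsubseteq X^{i+1})^\circ$ in the surrounding context.

Thus $\mathcal T'\models(H^{[n]})^\circ$. Now $\mathcal T'\subseteq\mathsf{Exp}^1(G',(B^{[n]})^\circ,\mathcal L)$, and both frozen templates are visible. The simulation gives $\mathsf{Exp}(G,(B^{[n]})^\circ,\mathcal L)\models(H^{[n]})^\circ$, and Lemma 3.4 applies. ∎

For the converse we shall define auxiliary operations by infinite joins. The next lemma makes these available.

**Lemma 4.2.** *Every algebra $S$ embeds into an algebra $\overline S$ that is a complete lattice and validates every stretching validated by $S$.*

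*Proof.* Let $\overline S$ be the set of nonempty filters of $S$, ordered by reverse inclusion. It is closed under intersections, so it is a complete lattice. Write ${\uparrow}$ for upward closure. Interpret a role by $r(F)={\uparrow}\{r(x)\mid x\in F\}$, and a concept name by the principal filter of its value. Since filters are closed under meets, induction on $C$ gives
$$C(\bar F)={\uparrow}\{C(\bar x)\mid\bar x\in\bar F\},$$
where membership of tuples is componentwise. In particular, $x\mapsto{\uparrow}x$ is an embedding.

Suppose that $S$ validates $g^{[n]}$, where $g=B\to H$. Let the tuples $\bar F^0,\dots,\bar F^n$ satisfy $B^{[n]}$. Take any $\bar x^n\in\bar F^n$, and choose $\bar x^{n-1},\dots,\bar x^0$ as follows.

Given $\bar x^{i+1}\in\bar F^{i+1}$ and $a\sqsubseteq b\in B$, we have $b(\bar x^{i+1})\in b(\bar F^{i+1})\subseteq a(\bar F^i)$. So some $\bar y\in\bar F^i$ satisfies $a(\bar y)\le b(\bar x^{i+1})$. Also $\bar x^{i+1}\in\bar F^i$. Let $\bar x^i\in\bar F^i$ be the meet of $\bar x^{i+1}$ and these finitely many tuples $\bar y$.

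The tuples $\bar x^0,\dots,\bar x^n$ satisfy $B^{[n]}$ in $S$. Hence $c(\bar x^0)\le d(\bar x^n)$ for each $c\sqsubseteq d\in H$, and so $d(\bar x^n)\in c(\bar F^0)$. As $\bar x^n$ was arbitrary, $c(\bar F^0)\le d(\bar F^n)$. ∎

**Theorem 4.3.** *Let $G$ be a GBox and $\mathcal L\in\{\mathcal L_{\rm nm},\mathcal L_{\rm all}\}$. Some template simulates $G$ over $\mathcal L$ if and only if, for every $g\in G$, there is an $n$ such that $G$ implies $g^{[n]}$ over $\mathcal L$.*

*Proof.* If $T$ simulates $G$ and $B\to H\in G$, then $B^\circ\cup T_{\mathcal L}\models H^\circ$. Lemma 4.1 gives the only-if direction.

For the other direction, let $g\in G$ have variables $\bar X$ and body $\{a_1\sqsubseteq b_1,\dots,a_m\sqsubseteq b_m\}$, and let $G$ imply $g^{[n]}$. Put
$$\lambda=[\bar X,a_1,\dots,a_m],\qquad \rho=[\bar X,b_1,\dots,b_m].$$
For each head axiom $c\sqsubseteq d$ of $g$, take fresh roles $p_1,\dots,p_n$ and the axioms
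$$c\sqsubseteq p_1(\lambda),\qquad p_i(\rho)\sqsubseteq p_{i+1}(\lambda)\quad(1\le i<n),\qquad p_n(\rho)\sqsubseteq d.\tag{1}$$
Let $T$ collect these axioms for all $g\in G$, and let $\mathcal O$ be visible.

*No consequence is lost.* If $\mathcal O\cup T_{\mathcal L}$ entails the body of $g$ under $\sigma$, it entails $\lambda\sigma\sqsubseteq\rho\sigma$. By (1), it then entails $c\sigma\sqsubseteq d\sigma$. So it satisfies $G$, and therefore entails $\mathsf{Exp}(G,\mathcal O,\mathcal L)$.

*No visible consequence is gained.* Let $S_0$ be the Lindenbaum algebra of $\mathsf{Exp}(G,\mathcal O,\mathcal L)$, and let $S=(\overline{S_0})^+$. This is a complete stream algebra. The visible axioms it satisfies are exactly those entailed by the expansion.

If $\mathcal L=\mathcal L_{\rm all}$, let $V=S$. Otherwise, let $V$ be the set of values of concept names. The expansion satisfies each chosen $g^{[n]}$ over $\mathcal L$, so $S$ validates $g^{[n]}$ on $V$. In the first case this follows from Lemma 4.2. In the second it holds because the instances involved are ground axioms on which $S$ and $S_0$ agree.

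For tuples over $V$, write $\bar x\leadsto\bar y$ if $\lambda(\bar x)\le\rho(\bar y)$. This means that $\bar x\le\bar y$ and $a_j(\bar x)\le b_j(\bar y)$ for all $j$. Reinterpret $p_i$ as the monotone operation
$$p_i(w)=\bigvee\{c(\bar x^0)\mid \bar x^0\leadsto\cdots\leadsto\bar x^{i-1}\text{ are tuples over }V,\ \lambda(\bar x^{i-1})\le w\}.$$
We check (1) at a tuple $\bar x$ over $V$.

- The one-element sequence $\bar x$ gives $c(\bar x)\le p_1(\lambda(\bar x))$.
- A sequence contributing to $p_i(\rho(\bar x))$ can be extended by $\bar x$. For $i<n$, the extended sequence contributes the same element to $p_{i+1}(\lambda(\bar x))$.
- For $i=n$, the extended sequence satisfies the body of $g^{[n]}$, so $c(\bar x^0)\le d(\bar x)$. Hence $p_n(\rho(\bar x))\le d(\bar x)$.

The modified algebra satisfies $\mathcal O\cup T_{\mathcal L}$, and visible axioms are unaffected by the modification. By Lemma 2.1, every visible consequence of $\mathcal O\cup T_{\mathcal L}$ follows from the expansion. ∎

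For a body $B$, draw an edge from $X$ to $Y$ whenever some axiom of $B$ has $X$ on its left and $Y$ on its right. Call $B$ *acyclic* if this graph has no directed cycle, counting loops as cycles.

**Corollary 4.4.** *Over either language, a GBox whose bodies are acyclic is simulated by a template.*

*Proof.* Number the variables of a generator $g$ by $\ell(X)\in\{1,\dots,v\}$, increasing along edges, and put $n=v+1$. Let $\theta$ send $X$ to $X^{\ell(X)}$. For a body axiom $a\sqsubseteq b$, let $i$ be the largest number of a variable in $a$, or $0$ if there is none. All variables of $b$ have numbers above $i$, so $B^{[n]}$ entails $a\theta\sqsubseteq a^i\sqsubseteq b^{i+1}\sqsubseteq b\theta$. Applying $g$ gives $c^0\sqsubseteq c\theta\sqsubseteq d\theta\sqsubseteq d^n$ for each head axiom. Thus $g$ implies $g^{[n]}$. ∎

**Example 4.5.** The body in Example 1.2 is acyclic. For Example 1.3, modify $\Pi_n$ by interpreting both body roles as $<$, leaving $\mathsf{hasHunter}$ empty. The body forces $X=Y=\emptyset$, so the generator is validated. The assignment $X^i=Y^i=\{0,\dots,i\}$ refutes its $n$-th stretching. Hence no template simulates it over either language.

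**Corollary 4.6.** *The set of GBoxes that are simulated by a template over $\mathcal L_{\rm all}$ is recursively enumerable and undecidable.*

*Proof.* Consequences of expansions can be enumerated, so Theorem 4.3 and Lemma 3.4 give the first claim.

Take a finitely presented semigroup $M$ with undecidable word problem [20]. Regard its letters as roles different from $r$, and write $\exists w$ for the sequence of restrictions along a word $w$. Let $T_M$ contain $\exists w.X\equiv\exists w'.X$ for each defining relation $w=w'$. Given nonempty words $v,v'$, consider
$$G=\{\ \emptyset\to T_M,\quad g_0,\quad \{\exists v.K\sqsubseteq\exists v'.K\}\to\{\top\sqsubseteq X\}\ \},$$
where $K$ is a new concept name. If $v=v'$ in $M$, every expansion entails every axiom. The template $\{\top\sqsubseteq X\}$ then simulates $G$.

Otherwise, take the right Cayley graph of $M$ with an identity adjoined, and let $K$ hold only at $v$. Form its disjoint union with the interpretation of Example 3.6. The resulting powerset algebra validates $T_M$ and $g_0$. It validates the third generator because the body fails at the identity. It refutes $g_0^{[n]}$. As $n$ is arbitrary, no template simulates $G$. ∎

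### 4.2 Two steps over all concepts

In this subsection $\mathcal L=\mathcal L_{\rm all}$. The plan is to let a template arrange all derived rules of $G$ in streams, and to let one generator apply any chosen entry.

Put $\pi_nC=\mathsf{hd}(\mathsf{tl}^nC)$. Let $T_0$ be the template
$$\mathsf{hd}(X{:}Y)\equiv X,\qquad \mathsf{tl}(X{:}Y)\equiv Y,\qquad X\equiv(\mathsf{hd}\,X){:}(\mathsf{tl}\,X),$$
$$\mathsf{hd}(X\sqcap Y)\equiv\mathsf{hd}\,X\sqcap\mathsf{hd}\,Y,\qquad \mathsf{tl}(X\sqcap Y)\equiv\mathsf{tl}\,X\sqcap\mathsf{tl}\,Y.$$
Every stream algebra validates $T_0$. A role is *new* if it is neither reserved nor in $\mathsf R$. Different applications of the next two lemmas use disjoint sets of new roles.

**Lemma 4.7.** *For every total computable $\varphi:\mathbb N\to\mathbb N$, there are a template $T$ and a new role $\varphi^*$ such that:*

1. *$T_{\mathcal L}\models\pi_n(\varphi^*C)\equiv\pi_{\varphi(n)}C$ for all $n$ and all ground $C$.*
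2. *In every stream algebra, the new roles can be interpreted so that $T$ is validated and $(\varphi^*x)_n=x_{\varphi(n)}$.*

*Proof.* Take a machine with $k$ registers that turns $(n,0,\dots,0)$ into $(\varphi(n),0,\dots,0)$. Identify $\mathbb N^k$ with $\mathbb N$ by a bijection sending the zero vector to $0$.

We use the following functions on $\mathbb N$. Let $\mathsf{suc}$ be the successor function, and let $\mathsf{in}(n)=(n,0,\dots,0)$. Let $\mathsf{inc}_j$ increment register $j$, and let $\mathsf{clr}_j$ set it to zero. For an instruction $q$, let $F_q(\bar v)$ be the final content of the first register when the machine starts at $q$ with contents $\bar v$, or $0$ if it does not halt.

The following finitely many equations are true. Juxtaposition denotes composition.

- $\mathsf{in}(0)=0$, $\ \mathsf{in}\,\mathsf{suc}=\mathsf{inc}_1\mathsf{in}$, $\ \varphi=F_{\rm start}\mathsf{in}$, and $F_{\rm halt}\mathsf{in}=\mathrm{id}$.
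- $\mathsf{inc}_i\mathsf{inc}_j=\mathsf{inc}_j\mathsf{inc}_i$, $\ \mathsf{clr}_j(0)=0$, and $\mathsf{clr}_j\mathsf{inc}_i=\mathsf{inc}_i\mathsf{clr}_j$ for $i\ne j$.
- $F_q=F_{q'}\mathsf{inc}_j$, if $q$ increments register $j$ and goes to $q'$.
- $F_q\mathsf{inc}_j=F_{q'}$ and $F_q\mathsf{clr}_j=F_{q''}\mathsf{clr}_j$, if $q$ decrements register $j$ and goes to $q'$ when it is positive, and goes to $q''$ otherwise.

Represent a configuration by the term $F_q\mathsf{inc}_1^{v_1}\cdots\mathsf{inc}_k^{v_k}(0)$. The equations prove this term equal to that of the next configuration. For a zero test, one inserts $\mathsf{clr}_j$ at $0$, moves it next to $F_q$, applies the last equation, and removes it again. Hence the equations prove $\varphi\,\mathsf{suc}^n(0)=\mathsf{suc}^{\varphi(n)}(0)$ for every $n$.

Give each function $\psi$ above a new role $\psi^*$, except that $\mathsf{suc}^*=\mathsf{tl}$. Translate a composite $\psi_l\cdots\psi_1$ as $\psi_1^*\cdots\psi_l^*X$, and a term $\psi_l\cdots\psi_1(0)$ as $\mathsf{hd}\,\psi_1^*\cdots\psi_l^*X$. Let $T$ consist of the translated equations. Each equational replacement becomes a replacement by an instance of $T$, which gives (1). For (2), put $(\psi^*x)_n=x_{\psi(n)}$. These operations are monotone, and they validate the translation of every true equation. ∎

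**Lemma 4.8.** *Let $t_0(Z),t_1(Z),\dots$ be a computable sequence of concepts over a finite signature, with no new roles and no variable except $Z$. There are a template $T\supseteq T_0$ and a concept $\mathbf t(Z)$, using no additional concept names, such that:*

1. *$T_{\mathcal L}\models\pi_n\mathbf t(C)\equiv t_n(C)$ for all $n$ and all ground $C$.*
2. *In every stream algebra, the new roles can be interpreted so that $T$ is validated and $\mathbf t(z)=(t_0(z),t_1(z),\dots)$.*

*Proof.* Effectively list all concepts over this signature with no variable except $Z$, without repetition, as $e_0,e_1,\dots$. Fix a computable bijection $(\varphi_1,\varphi_2):\mathbb N\to\mathbb N^2$. There are computable functions $\varphi$, $\varphi_\sqcap$ and, for each role $r$ of the signature, $\varphi_r$ such that
$$e_{\varphi(n)}=t_n,\qquad e_{\varphi_\sqcap(n)}=e_{\varphi_1(n)}\sqcap e_{\varphi_2(n)},\qquad e_{\varphi_r(n)}=\exists r.e_n.$$
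Let $T$ contain $T_0$ and the templates of Lemma 4.7 for these functions and for $\varphi_1,\varphi_2$. Using new roles $\mathsf{ev}$ and $\hat r$, add
$$\mathsf{hd}(\hat rX)\equiv r(\mathsf{hd}\,X),\qquad \mathsf{tl}(\hat rX)\equiv\hat r(\mathsf{tl}\,X),$$
$$\varphi_r^*(\mathsf{ev}\,Z)\equiv\hat r(\mathsf{ev}\,Z),\qquad \varphi_\sqcap^*(\mathsf{ev}\,Z)\equiv\varphi_1^*(\mathsf{ev}\,Z)\sqcap\varphi_2^*(\mathsf{ev}\,Z).$$
Also add $\pi_n(\mathsf{ev}\,Z)\equiv e_n$ for the finitely many $n$ such that $e_n$ is $Z$, $\top$ or a concept name. Put $\mathbf t(Z)=\varphi^*(\mathsf{ev}\,Z)$.

The instances of $T$ entail that $\pi_n$ preserves conjunction and that $\pi_n(\hat rC)\equiv r(\pi_nC)$. Applying projections to the axioms for $\mathsf{ev}$ now gives $\pi_n(\mathsf{ev}\,C)\equiv e_n(C)$, by induction on the structure of $e_n$. This proves (1). For (2), interpret $\hat r(x)=(r(x_n))_n$ and $\mathsf{ev}(z)=(e_n(z))_n$. Both operations are monotone, and the added axioms hold entry by entry. ∎

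The following generator, with new roles $u_1,\dots,u_4$, does not depend on $G$:
$$g_{\rm univ}=\{\exists u_1.X\sqsubseteq\exists u_2.X\}\to\{\exists u_3.X\sqsubseteq\exists u_4.X\}.$$

**Theorem 4.9.** *Let $G$ be a recursively enumerable set of generators with finitely many concept names and with roles in the finite set $\mathsf R$. There is a template $T$, depending on $G$ and $\mathsf R$, such that $\{\emptyset\to T,\ g_{\rm univ}\}$ simulates $G$ over $\mathcal L_{\rm all}$ in $k$ steps for every $k$ with $2\le k\le\omega$.*

*Proof.* We introduce no concept names, so every ground axiom with roles in $\mathsf R$ is visible. Computably enumerate all visible pairs $(\mathcal O_n,\alpha_n)$ such that $\mathsf{Exp}(G,\mathcal O_n,\mathcal L)\models\alpha_n$.

Let $P_0,\dots,P_{l-1}$ be the concept names of the $n$-th pair that do not occur in $G$. Replace each $P_i$ by $\pi_iZ$. After this replacement, let $a_n(Z)$ be the tuple of left-hand sides of $\mathcal O_n$, let $b_n(Z)$ be the corresponding tuple of right-hand sides, and let $\alpha_n$ read $c_n(Z)\sqsubseteq d_n(Z)$. Lemma 4.8 gives templates and concepts $\mathbf a,\mathbf b,\mathbf c,\mathbf d$ for these four sequences.

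We also need to mask the entries that are not being used. In a stream algebra, put
$$(m\triangleright y)_n=\begin{cases}\top&\text{if }m_n=\top,\\ y_n&\text{otherwise.}\end{cases}$$
This is monotone in both arguments. The map $(m,y)\mapsto m{:}y$ is an order isomorphism $S^2\to S$, so we can represent the operation by $M\triangleright Y=\mathsf{sel}(M{:}Y)$ for a new role $\mathsf{sel}$. It validates
$$(\top{:}M)\triangleright(Y{:}Y')\equiv\top{:}(M\triangleright Y'),$$
$$Y{:}\top\sqsubseteq(M{:}\top)\triangleright(Y{:}Y'),\qquad (Y{:}\top)\triangleright(Y{:}Y')\sqsubseteq Y{:}\top.$$
Let $T$ consist of these axioms, the four templates from Lemma 4.8, and
$$\begin{aligned}u_1(M{:}Z)&\equiv\mathbf a(Z), & u_2(M{:}Z)&\equiv M\triangleright\mathbf b(Z),\\ u_3(M{:}Z)&\equiv\mathbf c(Z), & u_4(M{:}Z)&\equiv M\triangleright\mathbf d(Z).\end{aligned}\tag{2}$$

*Two steps give every visible consequence.* Put $\iota_0C=C{:}\top$ and $\iota_{n+1}C=\top{:}\iota_nC$. Induction on $n$, using $D\equiv(\mathsf{hd}\,D){:}(\mathsf{tl}\,D)$ and the masking axioms, shows that $T_{\mathcal L}$ entails
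$$\pi_n\iota_nC\equiv C,\qquad D\sqsubseteq\iota_n\pi_nD\sqsubseteq(\iota_nC)\triangleright D,\qquad (\iota_n\pi_nD)\triangleright D\sqsubseteq\iota_n\pi_nD\tag{3}$$
for all ground $C$ and $D$.

Consider the input $\mathcal O_n$. Put $E=[P_0,\dots,P_{l-1}]$ and $F=\iota_n\pi_n\mathbf d(E)$. After the first step, the theory contains $\mathcal O_n\cup T_{\mathcal L}$. It entails $\pi_iE\equiv P_i$, and hence $a_n(E)\sqsubseteq b_n(E)$. By Lemma 4.8 and (3), it entails
$$\mathbf a(E)\sqsubseteq\iota_n\pi_n\mathbf a(E)\sqsubseteq\iota_n\pi_n\mathbf b(E)\sqsubseteq F\triangleright\mathbf b(E).$$
So $g_{\rm univ}$ fires on $F{:}E$ in the second step. This yields
$$\mathbf c(E)\sqsubseteq F\triangleright\mathbf d(E)\sqsubseteq\iota_n\pi_n\mathbf d(E).$$
Applying $\pi_n$ gives $c_n(E)\sqsubseteq d_n(E)$, and therefore $\alpha_n$.

*No number of steps gives more.* Let $\mathcal O$ be visible, and let $S$ be the Lindenbaum algebra of $\mathsf{Exp}(G,\mathcal O,\mathcal L)$. Then $S^+$ satisfies $\mathcal O$ and validates $G$. Interpret the new roles as above, using (2) to define $u_1,\dots,u_4$. The resulting algebra validates $T$.

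Suppose that $a_n(z)\le b_n(z)$ in this algebra. Reinterpreting each $P_i$ as $z_i$ gives an algebra that satisfies $\mathcal O_n$ and still validates $G$. By Lemma 2.3 it satisfies $\alpha_n$, which says that $c_n(z)\le d_n(z)$.

An element $m{:}z$ satisfies the body of $g_{\rm univ}$ exactly when $a_n(z)\le b_n(z)$ for all $n$ with $m_n\ne\top$. It satisfies the head exactly when $c_n(z)\le d_n(z)$ for those same $n$. Every element has the form $m{:}z$, so $g_{\rm univ}$ is validated.

By Lemma 2.3, every visible consequence of the new expansion holds in $S^+$. It therefore follows from $\mathsf{Exp}(G,\mathcal O,\mathcal L)$. ∎

The theorem concerns expressive power rather than efficiency, since a single step can add infinitely many axioms. Later steps may add further axioms, but they yield no further visible consequences.

### 4.3 One step is not enough

We continue with $\mathcal L=\mathcal L_{\rm all}$. For $N\ge2$, consider the ontology
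$$\mathcal C_N=\{P_j\sqsubseteq\exists r.P_{j+1}\mid j\in\mathbb Z_N\}.$$
We show that a small body learns nothing from this cycle, even though its variables may be matched by arbitrarily large concepts.

**Lemma 4.10.** *Let $B$ be a template with fewer than $N$ subconcepts and no occurrence of any $P_j$. If $\mathcal C_N\models B\sigma$, there is a substitution $\sigma'$ such that $\emptyset\models B\sigma'$ and $\mathcal C_N\models X\sigma\equiv X\sigma'$ for all variables $X$.*

*Proof.* Write $C\preceq D$ for $\mathcal C_N\models C\sqsubseteq D$. An *atom* is a concept name or an existential restriction.

Build a model $\mathcal I_C$ of $\mathcal C_N$ from the description tree of $C$ and a disjoint $r$-cycle $\mathbb Z_N$. Label the cycle point $j$ by $P_j$. Give each tree node labelled $P_j$ an $r$-edge to the cycle point $j+1$. The root satisfies $C$, and it has an $\mathcal{EL}$-simulation to every instance of $C$ in every model of $\mathcal C_N$. Hence $C\preceq D$ if and only if the root satisfies $D$. For an atom $E$, inspection of the root gives the following.

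- **(i)** $\top\not\preceq E$. Also, $C_1\sqcap C_2\preceq E$ if and only if $C_1\preceq E$ or $C_2\preceq E$.
- **(ii)** If $\exists s.C\preceq E$, then $E=\exists s.E'$ with $C\preceq E'$. If $Q\preceq E$ for a concept name $Q$ other than the $P_j$, then $E=Q$.

We need one more fact.

- **(iii)** $C\preceq\exists s_1.\cdots\exists s_k.C$ is impossible for $1\le k<N$.

Suppose otherwise. Then every instance of $C$ in $\mathcal I_C$ has a path of length $k$ to an instance of $C$. Starting at the root, we eventually reach a cycle point $j$ that satisfies $C$, and then $j+k$ satisfies $C$ too. Since the cycle is reachable from the root, $C$ contains some $P_i$, say at role depth $h$. But then $i-h$ is the only cycle point that can satisfy $C$. This contradiction proves (iii).

Let $U$ be the set of subconcepts of $B$, and let $\mathcal A$ be the set of atoms that are subconcepts of $B\sigma$. For ground $C$, let $C^\dagger$ be the conjunction of

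- all $E\in\mathcal A$ with $C\preceq E$, and
- all $\exists s.(z\sigma)^\dagger$ with $\exists s.z\in U$ and $C\preceq\exists s.z\sigma$.

This recursion terminates. Otherwise some $z$ would recur within $|U|<N$ calls, contradicting (iii). We have:

- **(a)** $C\preceq C^\dagger$, by induction along the recursion.
- **(b)** If $C\preceq D$, then $C^\dagger\sqsubseteq D^\dagger$ is valid, because $C^\dagger$ has all the conjuncts of $D^\dagger$.
- **(c)** If $C\preceq D$ and $D$ is a subconcept of $B\sigma$, then $C^\dagger\sqsubseteq D$ is valid.

Put $X\sigma'=(X\sigma)^\dagger$ for the variables of $B$, and $X\sigma'=X\sigma$ for all others. By (a) and (c), $\sigma$ and $\sigma'$ are equivalent under $\mathcal C_N$.

We show by induction on $y\in U$ that $y\sigma'\equiv(y\sigma)^\dagger$ is valid. For variables this is the definition. For $\top$ and conjunctions it follows from (i), and for concept names from (ii).

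Let $y=\exists s.z$. Then $\exists s.(z\sigma)^\dagger$ is a conjunct of $(y\sigma)^\dagger$. By (ii), every conjunct is either some $\exists s.E'\in\mathcal A$ with $z\sigma\preceq E'$, or some $\exists s.(z'\sigma)^\dagger$ with $z\sigma\preceq z'\sigma$. By (c) and (b), each of these subsumes $\exists s.(z\sigma)^\dagger$. So $(y\sigma)^\dagger\equiv\exists s.(z\sigma)^\dagger$ is valid, and the induction hypothesis applies.

Finally, for $a\sqsubseteq b\in B$ we have $a\sigma\preceq b\sigma$. By (b), $a\sigma'\sqsubseteq b\sigma'$ is valid. ∎

**Theorem 4.11.** *No GBox simulates*
$$G_{\rm cyc}=\{\ \emptyset\to\{\exists r.\exists r.X\sqsubseteq\exists r.X\},\quad \{X\sqsubseteq\exists r.X\}\to\{X\sqsubseteq A\}\ \}$$
*in one step over $\mathcal L_{\rm all}$.*

*Proof.* Suppose that $G'$ does. Choose $N\ge2$ larger than the number of subconcepts of each body in $G'$, and choose the $P_j$ fresh. The expansion of $\mathcal C_N$ by $G_{\rm cyc}$ entails $P_0\sqsubseteq\exists r.P_0$, and hence $P_0\sqsubseteq A$. So $\mathsf{Exp}^1(G',\mathcal C_N,\mathcal L)\models P_0\sqsubseteq A$.

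By Lemma 4.10, each head instance added in this step is equivalent under $\mathcal C_N$ to one added on the empty input. Therefore
$$\mathcal C_N\cup\mathsf{Exp}^1(G',\emptyset,\mathcal L)\models P_0\sqsubseteq A.$$
Now $\mathcal C_N$ is the frozen body of
$$g=\{X_j\sqsubseteq\exists r.X_{j+1}\mid j\in\mathbb Z_N\}\to\{X_0\sqsubseteq A\}.$$
By Lemma 4.1, $G_{\rm cyc}$ implies some $g^{[n]}$. However, $\Pi_n$ validates $G_{\rm cyc}$, since $<$ is transitive. It refutes $g^{[n]}$ under the assignment $X_j^i=\{0,\dots,i\}$. This contradicts Lemma 3.4. ∎

**Corollary 4.12.** *Over $\mathcal L_{\rm all}$, templates simulate strictly fewer GBoxes than one-step expansions. These simulate strictly fewer than two-step expansions, which simulate all GBoxes.*

*Proof.* Only the first separation remains. The generator $\{X\sqsubseteq\exists r.X\}\to\{\top\sqsubseteq A\}$ has a ground head, so it simulates itself in one step. The empty theory satisfies it, because comparing role depths shows that no inclusion $C\sqsubseteq\exists r.C$ is valid. The empty theory violates its $n$-th stretching under $X^i\mapsto(\exists r)^{n-i}.\top$. Theorem 4.3 applies. ∎

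### 4.4 Recursion over concept names

Theorem 4.9 stores a whole list of premises in the value of one variable. We now show that no bound on the number of steps survives when variables range over names. Let
$$g_{\rm path}=\{X\sqsubseteq\exists r.Y,\ Y\sqsubseteq\exists s.X,\ Y\sqsubseteq\exists t.Y\}\to\{X\sqsubseteq\exists t.X,\ X\sqsubseteq A\}.$$

**Theorem 4.13.** *There are no GBox $G'$ and finite $k$ such that $G'$ simulates $\{g_{\rm path}\}$ in $k$ steps over $\mathcal L_{\rm nm}$.*

*Proof.* Suppose there are. We omit $\mathcal L_{\rm nm}$ from the notation. Let $v\ge1$ bound the number of variables in each generator of $G'$, and put $N=2(2v+1)^k$. With fresh names $P_0,\dots,P_N$, let
$$\mathcal O=\{P_j\sqsubseteq\exists r.P_{j+1},\ P_{j+1}\sqsubseteq\exists s.P_j\mid 0\le j<N\}\cup\{P_N\sqsubseteq\exists t.P_N\}.$$
Its expansion by $g_{\rm path}$ entails $P_0\sqsubseteq A$. Hence so does $\mathsf{Exp}^k(G',\mathcal O)$.

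Reserve infinitely many fresh *copies* of each $P_j$, and say that they have *type* $j$. A *copy map* sends each $P_j$ to one of its copies and fixes all other names. A *cover* is an ontology whose axioms have the form $P_j\tau\sqsubseteq P_j\tau'$ or $E\tau\sqsubseteq F\tau'$, where $\tau,\tau'$ are copy maps and $E\sqsubseteq F\in\mathcal O$. We view a cover as a directed graph. Each axiom gives an edge from the name on its left to the name on its right.

A graph has *depth at most $0$* if it is acyclic. It has *depth at most $h+1$* if, from each strongly connected subgraph, one can delete at most $v$ vertices so that the remainder has depth at most $h$. These properties are preserved by subgraphs and disjoint unions, and hold for graphs without edges.

**Claim 1.** *If $\mathsf{Exp}^h(G',\mathcal O)\models C\sqsubseteq D$, there are a cover $\mathcal O'$ of depth at most $h$ and copy maps $\mu,\mu'$ with $\mathsf{Exp}^h(G',\mathcal O')\models C\mu\sqsubseteq D\mu'$. The copies used can avoid any given finite set.*

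We use induction on $h$. Take an $\mathsf{Exp}^h(G',\mathcal O)$-chain $C_0,\dots,C_n$ from $C$ to $D$. Choose copy maps $\tau_0,\dots,\tau_n$ that use pairwise disjoint sets of fresh copies. Put all axioms $P_j\tau_i\sqsubseteq P_j\tau_{i+1}$ into $\mathcal O'$. Treat the link from $C_i$ to $C_{i+1}$ as follows.

- If it is valid, add nothing.
- If it uses $E\sqsubseteq F\in\mathcal O$, add $E\tau_i\sqsubseteq F\tau_{i+1}$.
- Otherwise $h>0$, and it uses an axiom of $H\sigma$, where $B\to H\in G'$ and $\mathsf{Exp}^{h-1}(G',\mathcal O)\models B\sigma$. Let $V_i$ contain those $P_j$ that $\sigma$ assigns to variables of this generator, so $|V_i|\le v$. For each $a\sqsubseteq b\in B$, apply the induction hypothesis to $a\sigma\sqsubseteq b\sigma$, obtaining a cover and maps $\nu,\nu'$ on fresh copies. Add this cover, together with $P\tau_i\sqsubseteq P\nu$ and $P\nu'\sqsubseteq P\tau_i$ for all $P\in V_i$.

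In the third case, $\mathsf{Exp}^{h-1}(G',\mathcal O')$ entails $a\sigma\tau_i\sqsubseteq a\sigma\nu\sqsubseteq b\sigma\nu'\sqsubseteq b\sigma\tau_i$. So $H\sigma\tau_i$ is added by step $h$. As in Lemma 4.1, every case gives $\mathsf{Exp}^h(G',\mathcal O')\models C_i\tau_i\sqsubseteq C_{i+1}\tau_{i+1}$. Take $\mu=\tau_0$ and $\mu'=\tau_n$.

Let block $i$ consist of the copies used by $\tau_i$ and the covers attached at link $i$. Edges between blocks lead only from block $i$ to block $i+1$. If $h=0$, there are no other edges, so the graph is acyclic. If $h>0$, each strongly connected subgraph lies within one block. Deleting $V_i\tau_i$ from that block, with $V_i=\emptyset$ if nothing was attached, leaves isolated vertices and disjoint covers of depth at most $h-1$. This proves Claim 1.

Apply Claim 1 to $P_0\sqsubseteq A$ with $h=k$. Covers are visible, so the simulation gives a cover $\mathcal O'$ of depth at most $k$ such that $\mathcal E=\mathsf{Exp}(\{g_{\rm path}\},\mathcal O')$ entails $P_0\mu\sqsubseteq A$.

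**Claim 2.** *There are copies $Q_0,\dots,Q_N$ of types $0,\dots,N$, and closed walks $W_0,\dots,W_{N-1}$ in $\mathcal O'$, such that $W_j$ passes through $Q_j$ and $Q_{j+1}$ and uses only types $j$ and $j+1$.*

All axioms of $\mathcal E$ have the form $Q\sqsubseteq Q'$ or $Q\sqsubseteq\exists q.Q'$, with concept names $Q,Q'$. Let $\Rightarrow$ be the reflexive-transitive closure of the axioms of the first form. Such a theory entails $Q\sqsubseteq Q'$ exactly when $Q\Rightarrow Q'$. It entails $Q\sqsubseteq\exists q.Q'$ exactly when it contains some $K\sqsubseteq\exists q.K'$ with $Q\Rightarrow K$ and $K'\Rightarrow Q'$. By induction on the steps, only copies occur on left-hand sides. Hence every $\Rightarrow$-path between copies lies in $\mathcal O'$ and preserves types.

Call a copy $Q$ *marked* if $\mathcal E\models Q\sqsubseteq\exists t.Q$. Since $\mathcal E\models P_0\mu\sqsubseteq A$, the generator fired with $X$ of type $0$. So some copy $Q_0$ of type $0$ is marked.

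Let $Q_j$ be marked and of type $j<N$. The $t$-axiom witnessing this has type $j$, so it was generated. It therefore reads $K\sqsubseteq\exists t.K$, with $Q_j\Rightarrow K\Rightarrow Q_j$. Let $Q_{j+1}$ be the value of $Y$ in a match that generated it. The body of $g_{\rm path}$ shows that $Q_{j+1}$ is a marked copy of type $j+1$. It also gives walks from $K$ to $Q_{j+1}$ and back that use only types $j$ and $j+1$. Together with $Q_j\Rightarrow K\Rightarrow Q_j$, these form $W_j$. This proves Claim 2.

Finally, we show by induction on $h$ that a union of $m$ consecutive walks $W_j$ cannot have depth at most $h$ if $m+1\ge2(2v+1)^h$. For $h=0$, the union contains a cycle. For $h>0$, it is strongly connected, and each vertex lies on at most two of the walks. Deleting at most $v$ vertices leaves at least $m-2v$ walks intact, in at most $2v+1$ consecutive runs. Some run therefore has length $m'$ with
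$$m'+1\ge\frac{m+1}{2v+1}\ge2(2v+1)^{h-1},$$
and the induction hypothesis applies to it. Taking $m=N$ and $h=k$ contradicts the depth bound on $\mathcal O'$. ∎

## 5 Related work

**GBoxes** were introduced in [1], building on **OTTR** templates [2]. Expansions, the language parameter and the freezing test come from [1]. That paper also uses grounding to exchange one finite language for another. We are not aware of earlier results on eliminating the bodies of GBoxes, or bounding their steps, by means of auxiliary symbols.

**Axiom schemata and generic concepts** are studied by Hirschbrunn and Kazakov [3, 4, 5]. Our theory $T_{\mathcal L}$ is their schema semantics, and the conditional axioms of [5] also restrict the values of variables. Their results concern decidable fragments, reductions to classical reasoning, and agreement with a second-order semantics. Theorem 4.3 identifies exactly which GBoxes can be expressed by unrestricted $\mathcal{EL}$ schemata.

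**Semilattices with operators** provide the algebraic semantics of $\mathcal{EL}$ [6, 7]. Over $\mathcal L_{\rm all}$, templates and generators correspond to the strictly positive axioms and rules of [6], with concept names as constants.

**Replacing rules by equations** is a known theme for ordered algebras with residuals. Pratt [9] and Santocanale [10] use residuals to express fixpoint induction equationally. Ciabattoni, Galatos and Terui [8] connect acyclic rules with preservation under completions, and Corollary 4.4 is in that spirit. Our setting has only monotone operations, and stretching describes the resulting limitation. Lemma 4.2 adapts the standard argument that ideal completions preserve identities (see [18]).

**Finite axiomatisation with additional symbols** goes back to Kleene [11] and to Craig and Vaught [12]. Theorem 4.9 is a result of this kind, with an optimal bound on the number of steps. The idea behind Lemma 4.7 is not new. Robinson [14] defines recursive functions by equations between unary functions, and Sattler and Balestrieri [13] define computable reindexings by stream equations.

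**Unification in $\mathcal{EL}$** with respect to cycle-restricted TBoxes [15] uses the absence of subsumption cycles to build substitutions recursively from atoms. Lemma 4.10 borrows this idea for an ontology whose cycles are too long for the given body.

**Boundedness of Datalog programs** [19] asks whether a given program needs only a fixed number of iterations. Our lower bounds concern all possible replacements, with full $\mathcal{EL}$ reasoning available after each step. The depth measure in Theorem 4.13 is a variant of Eggan's cycle rank [16].

## 6 Future work

**Unboundedly many roles.** The template in Theorem 4.9 depends on the finite set $\mathsf R$. We do not know whether the role variables allowed in [1] permit a single two-step simulation for inputs over arbitrary roles.

**Finer classifications.** Theorem 4.3 characterises simulation by templates, but we have no corresponding criterion for one-step simulation. Over concept names, we leave open whether each additional step increases expressive power, and whether the stretching criterion is decidable.

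**Other constructors.** Boolean constructors make all bodies removable, while $\mathcal{EL}$ does not. The effect of adding only $\bot$, nominals or inverse roles remains to be determined, as does that of negation-as-failure.
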